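# Optimal Data Placement for Fastest-$k$ SGD on Gaussian Linear Regression: A Distortion–Rate Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master splits $m$ data rows evenly among $n$ workers, without redundancy, and runs fixed-step SGD on the fastest $k$ responses. Kas Hanna et al. improve the error–runtime trade-off of this method by adapting $k$. We determine how much more can be gained by choosing which rows each worker receives. We treat linear regression with Gaussian features and label noise, iid response times and a stable step size. Our results are asymptotic: $n$ is fixed, $m\to\infty$, the dimension satisfies $d/\ln m\to\infty$ and $\limsup d/m<1$, and the feature covariance has condition number $e^{o(m/\ln m)}$. Up to absolute constants, the best placement multiplies the error floor of a random placement by $D(R)/D(0)$, where $D$ is the distortion–rate function of the features and $R=m\ln n/(n-1)$. A matching lower bound holds for all policies that adapt $k$ and the placement between iterations. For isotropic features the factor is $n^{-2m/((n-1)d)}$. Optimal placements are shown to exist, but we do not compute them efficiently in general.

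## I. Introduction

A master holds a matrix $X\in\mathbb R^{m\times d}$ with rows $x_\ell$ and a label vector $y$. It seeks the minimizer $w^\star$ of $F(w)=\|Xw-y\|^2/(2m)$, and we write $F^\star=F(w^\star)$. A *placement* is a map $\pi:[m]\to[n]$ whose classes $S_i=\pi^{-1}(i)$ all have size $s=m/n$. Worker $i$ stores the rows in $S_i$ and has the loss
$$f_i(w)=\frac1{2s}\sum_{\ell\in S_i}(\langle x_\ell,w\rangle-y_\ell)^2 .$$
To avoid stragglers, fastest-$k$ SGD uses only the set $\mathcal W_t$ of the first $k$ workers to answer in iteration $t$:
$$w_{t+1}=w_t-\frac\eta k\sum_{i\in\mathcal W_t}\nabla f_i(w_t).\tag{1}$$

Kas Hanna, Bitar, Parag, Dasari and El Rouayheb [1], [2] start from an error bound whose floor is proportional to $\eta\sigma^2/(ks)$, where $\sigma^2$ bounds the variance of one row's gradient. They lower this floor by raising $k$ during the run, which lengthens the iterations.

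The factor $\sigma^2/s$ treats a worker's rows as a random sample. In this model, however, the master owns the data and decides where each row goes. It can group rows whose gradients at $w^\star$ nearly cancel, at no cost in storage or waiting time. We ask how far this can lower the floor.

A count suggests the answer. There are about $n^m$ placements. The $n$ worker gradients at $w^\star$ sum to zero, so $n-1$ vectors must be made small. The master therefore has
$$R=\frac{m\ln n}{n-1}\tag{2}$$
nats of freedom per vector. We prove that, up to constants, it can make these vectors as small as the error of an optimal quantizer of rate $R$, and no smaller.

### A. Related work

*1) Distributed SGD.* Fastest-$k$ SGD is studied in [3], [4], and adaptive $k$ in [1], [2]. Begunov and Tyurin [5] compare such synchronous methods with optimal time complexities. These analyses take the gradient variance as given. Gradient coding [6] and its stochastic version [7] reduce the effect of stragglers by replicating data. Vector balancing has been used to choose the *order* of examples in SGD [8]–[10]. In our setting the stragglers dictate the order, and only the grouping is free.

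*2) Balanced partitions.* The optimal split of random data into two groups was found by Karmarkar et al. [11] for scalars and by Costello [12] in fixed dimension. Turner, Meka and Rigollet [13], the closest work to ours, obtain the optimal $\ell_\infty$ discrepancy, of order $\sqrt m\,2^{-m/d}$, for independent isotropic vectors with $d=o(m)$. The two-group problem with $d$ proportional to $m$ is the symmetric perceptron [14]. For scalars and $n$ groups, the rate (2) appears in the statistical-mechanics analysis of [15].

We need $n$ groups, general covariance, and gradients made dependent by the least-squares fit. As in Achlioptas and Naor [16], our second moment calculation leads to doubly stochastic matrices. Their entropy inequality has $\ln(n-1)$ where we need $\ln n$, so we prove a spectral inequality with the required constant (Lemma 2). Strengthening a second moment bound by concentration is an idea of Frieze [17].

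### B. Our contributions

For Gaussian regression under Assumption A below, we find the optimal gain from placement up to constants independent of $n$, $d$ and the covariance (Theorem 1). When $d=o(m)$ and the condition number is $e^{o(m/d)}$, we find the exact constant for the gradient variance (Theorem 2). Theorem 1 gives the optimal trade-off between floor and delay when both $k$ and the placement may be adapted (Corollary 1). Section IV discusses how to find placements. All results concern the iterates of (1). Iterate averaging, variance reduction and decreasing step sizes lie outside this model.

## II. Preliminaries

**Data.** The rows $x_\ell$ are iid $\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The labels are $y=X\bar w+z$, where $z$ is independent of $X$ and has iid centered Gaussian entries of positive variance. This is the experiment of [1] with Gaussian features in place of uniform ones.

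**Assumption A.** The number $n\ge2$ is fixed and $m\to\infty$. The dimension and covariance may vary with $m$, subject to
$$d/\ln m\to\infty,\qquad \limsup d/m<1,\qquad \ln(\lambda_1/\lambda_d)=o(m/\ln m).$$

We write "whp" for "with probability tending to one over the data". Constants $C_n$ depend only on $n$ and may change from line to line.

The distortion–rate function of $\mathcal N(0,\Sigma)$ is given by reverse water-filling [18]:
$$D(R)=\sum_j\min(\lambda_j,\nu),\qquad\text{where }\nu\text{ solves}\quad \frac12\sum_j\ln_+\frac{\lambda_j}\nu=R .$$
In particular, $D(0)=\operatorname{tr}\Sigma$.

**Policies.** Response times have finite mean and are iid over workers and iterations. Ties are broken at random. Let $\mu_k$ be the mean time until the $k$th response. Before iteration $t$, a *policy* chooses $k_t$ and a placement $\pi_t$, using the data, the past and its own randomness.

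With the data fixed, put $\mathcal E_t=\mathbb E[F(w_t)-F^\star]$. The *floor* and the *delay* of a policy are
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathcal E_t\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\mu_{k_t}.$$

Let $c$ be the least eigenvalue of $X^\top X/m$. Let $L$ be the maximum of $\|X_S\|_{\rm op}^2/s$ over all sets $S$ of $s$ rows, so that every $f_i$ is $L$-smooth under every placement. Define
$$V(\pi)=\frac1n\sum_i\|\nabla f_i(w^\star)\|^2,\qquad \gamma_k=\frac{n-k}{k(n-1)} .$$
The following energy balance is standard in the analysis of constant-step SGD (see, e.g., [19]).

**Proposition 1 (Error vs. gradient variance).** *Let $\eta L\le1/2$, $\Delta_t=\mathbb E\|w_t-w^\star\|^2$ and $v_t=\mathbb E[\gamma_{k_t}V(\pi_t)]$. Every policy satisfies*
$$-5\eta\mathcal E_t+\tfrac12\eta^2v_t\ \le\ \Delta_{t+1}-\Delta_t\ \le\ -2\eta\mathcal E_t+2\eta^2v_t .\tag{3}$$
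*Its floor lies between $\eta\bar v/10$ and $\eta\bar v$, where $\bar v=\limsup_T\frac1T\sum_{t<T}v_t$.*

## III. Theoretical Analysis

We state the results here and prove them in Section V. Let $V^\star$ be the minimum of $V(\pi)$, and let $\bar V$ be its average over all placements. The average plays the role of $\sigma^2/s$ in [1].

**Lemma 1 (Random placement).** *Under Assumption A, whp,*
$$\bar V=(1+o(1))\,\frac{n-1}{n}\,\frac{2F^\star}{s}\,D(0).$$

**Theorem 1 (Optimal placement).** *There is an absolute constant $C$ such that, under Assumption A and with $R$ as in (2), whp,*
$$\frac1{170}\,\frac{D(R)}{D(0)}\ \le\ \frac{V^\star}{\bar V}\ \le\ C\,\frac{D(R)}{D(0)} .$$

Our proof gives a very large $C$. When $d=o(m)$ and the covariance is not too ill-conditioned, the true constant is $1/e$.

**Theorem 2 (Exact constant).** *Suppose, in addition to Assumption A, that $d=o(m)$ and $\ln(\lambda_1/\lambda_d)=o(m/d)$. Then, whp,*
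$$\frac{V^\star}{\bar V}=\frac{1+o(1)}{e}\cdot\frac{d\,(\det\Sigma)^{1/d}}{\operatorname{tr}\Sigma}\cdot n^{-\frac{2m}{(n-1)d}} .$$

For $\tau\ge\mu_1$, let $\gamma(\tau)$ be the minimum of $\mathbb E\gamma_k$ over distributions of $k$ with $\mathbb E\mu_k\le\tau$.

**Corollary 1 (Optimal floor vs. delay).** *Under Assumption A, whp, the following holds for all $\eta\le1/(2L)$ and $\tau\ge\mu_1$. The least floor among policies of delay at most $\tau$ is*
$$\Theta\!\left(\frac{\eta F^\star}{s}\,\gamma(\tau)\,D\Big(\frac{m\ln n}{n-1}\Big)\right),$$
*with absolute constants. A single fixed placement attains this order.*

The waiting policy thus enters only through $\gamma(\tau)$, and the placement only through $D(R)$. The lower floor does not weaken the convergence guarantee: (3) gives $\Delta_{t+1}\le(1-\eta c)\Delta_t+2\eta^2v_t$ for every placement.

**Example 1 (Isotropic features).** Let $\Sigma=I$ and $s/d\to\alpha>1/n$. The best placement divides the floor by $\Theta(n^{2\alpha n/(n-1)})$. Raising $k$ from $1$ to $n-1$ divides it by $\Theta(n^2)$. Hence, if $\alpha>1$ and $n$ is large enough, the fastest single worker under the best placement has a lower floor than the fastest $n-1$ workers have on average over placements. If $\alpha<1$ and $n$ is large enough, no placement achieves this.

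**Example 2 (Power-law features).** Let $\lambda_j=j^{-\beta}$ with $\beta>1$, and let $d=\lfloor m/2\rfloor$. Up to constants depending on $\beta$, we have $\nu\asymp R^{-\beta}$ and $D(R)\asymp R^{1-\beta}$. The factor $1/s$ in the floor therefore improves to $s^{-\beta}(\ln n)^{1-\beta}$, and no further.

## IV. Placement Algorithms

The definition of $V^\star$ involves $w^\star$ and an exponential search. We address these two obstacles separately, and we know no efficient algorithm that attains Theorem 1 in general.

To avoid using $w^\star$, the master can keep $k$ fixed and repeat the following stage.

**Algorithm 1 (One stage of adaptive placement).**

1. At the current model $w$, choose $\pi$ to minimize $V(\pi;w)=\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2$.
2. Run (1) for a number of iterations drawn uniformly from $\{0,\dots,T-1\}$.

**Proposition 2.** *If $\eta L\le1/64$ and $T\ge4/(\eta c)$, the expected error after $N$ stages is at most $2^{-N}\mathcal E_0+4\eta\gamma_kV^\star$.*

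*Proof.* Suppose a stage starts with error $\mathcal E$. For every $\pi$ we have $|V(\pi;w)^{1/2}-V(\pi)^{1/2}|\le(2L\mathcal E)^{1/2}$. The chosen placement therefore has $V(\pi)\le2V^\star+16L\mathcal E$. Summing (3), the expected error after the stage is at most
$$\eta\gamma_kV(\pi)+\frac{\mathcal E}{\eta cT}\le2\eta\gamma_kV^\star+\frac{\mathcal E}2.\qquad∎$$

For slowly decaying spectra, a known algorithm nearly meets our lower bound. Given vectors $b_a$ of norm at most $B$, the Gram–Schmidt walk design with parameter $1/2$ [20] draws centered signs $\epsilon_a$ in polynomial time, such that $\operatorname{Cov}(\epsilon)\preceq2I$ and $\operatorname{Cov}(\sum_a\epsilon_ab_a)\preceq2B^2I$.

**Proposition 3.** *In Example 2, let $1<\beta<2$ and let $n$ be a power of two. Given $w^\star$ and $\Sigma$, a randomized polynomial-time algorithm finds a placement with $\mathbb EV(\pi)=O(F^\star s^{-\beta}\ln^2m)$, whp.*

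*Proof.* Work in the eigenbasis of $\Sigma$. The residual has a uniformly random direction. By Gaussian tail bounds, whp the $j$th coordinate of every row gradient at $w^\star$ has square at most $\Gamma\lambda_j$, where $\Gamma=O(F^\star\ln^2m)$.

Halve the data recursively. To halve a group of $2^ts$ rows, pair its rows and let $v_a$ be the difference of the gradients in pair $a$. Run the design on the vectors $(\lambda_j^{-1/4}v_{aj})_{j\le s}$, and let $\epsilon_a$ decide how pair $a$ is split. Then
$$\mathbb E\Big\|\sum_a\epsilon_av_a\Big\|^2\le8\Gamma\Big(\sum_{j\le s}\sqrt{\lambda_j}\Big)^2+2^{t+2}s\,\Gamma\sum_{j>s}\lambda_j=O(2^t\Gamma s^{2-\beta}).$$
The row gradients sum to zero. Hence $s\nabla f_i(w^\star)$ is a sum of one such vector from each level $t\ge1$, with coefficient $\pm2^{-t}$. The triangle inequality in $L^2$ finishes the proof. ∎

## V. Proofs

### A. Proposition 1 and Corollary 1

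Let $\hat g_t$ be the averaged gradient in (1). Given the past, $\mathcal W_t$ is a uniform $k_t$-subset. Since $\langle\nabla F(w),w-w^\star\rangle=2(F(w)-F^\star)$,
$$\Delta_{t+1}-\Delta_t=-4\eta\mathcal E_t+\eta^2\mathbb E\|\hat g_t\|^2 .$$
Write $\hat g_t$ as its value at $w^\star$ plus $H_t(w_t-w^\star)$, where $0\preceq H_t\preceq LI$ is the averaged Hessian. The first term has second moment $v_t$. The second has second moment at most $2L\mathcal E_t$. Thus
$$v_t/2-2L\mathcal E_t\le\mathbb E\|\hat g_t\|^2\le2v_t+4L\mathcal E_t,$$
which gives (3). Since $\mathcal E_t\ge c\Delta_t/2$, the sequence $\Delta_t$ is bounded. Averaging (3) proves Proposition 1.

The function $\gamma(\cdot)$ is continuous, so every policy of delay at most $\tau$ has $\bar v\ge\gamma(\tau)V^\star$. Equality holds for an optimal placement with iid $k_t$ drawn from the minimizing distribution. Lemma 1 and Theorem 1 now give Corollary 1. ∎

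### B. A reference model and Lemma 1

By rotation, assume that $\Sigma$ is diagonal. Write the $j$th column of $X$ as $\sqrt{\lambda_j}\,g_j$. Let $u$ be the unit vector along $y-Xw^\star$, and let $u^{(i)}$ equal $u$ on $S_i$ and zero elsewhere. Then
$$V(\pi)=\frac{2F^\star}sQ(\pi),\qquad Q(\pi)=\sum_j\lambda_j\sum_i\langle g_j,u^{(i)}\rangle^2 .$$
Put $a_i=\|u^{(i)}\|^2$, $\omega_\ell=mu_\ell^2$ and $D=D(R)$.

In the *reference model*, $u$ is uniform on the sphere and, given $u$, the $g_j$ are independent standard Gaussian vectors in $u^\perp$. We claim that events about $(u,g_1,\dots,g_d)$ that hold whp in this model also hold whp in the true one.

Both laws are invariant under orthogonal maps of $\mathbb R^m$, and both have $g_j\perp u$. Each is therefore determined by the law of the Gram matrix $W$ of the $g_j$. This matrix is Wishart with $m$ degrees of freedom in the true model and $m-1$ in the reference model. The likelihood ratio is thus proportional to $\sqrt{\det W}$.

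In the reference model, $\det W$ is a product of independent variables $\chi_i^2$, $m-d\le i<m$. Since $\mathbb E\chi_i\,\mathbb E\chi_{i+1}=i$, the second moment of the likelihood ratio is
$$\prod_{i=m-d}^{m-1}\frac i{(\mathbb E\chi_i)^2}=\frac{\mathbb E\chi_m}{\mathbb E\chi_{m-d}}=O(1).$$
Cauchy–Schwarz proves the claim. **From now on we work in the reference model.** The $\omega_\ell$ are distributed as iid $\chi_1^2$ variables divided by their average.

By the variance formula for sampling without replacement, the average of $Q$ over placements is $\frac{m-s}{m-1}\sum_\ell u_\ell^2\|x_\ell\|^2$. Given $u$, this last sum has mean $(1-\sum u_\ell^4)\operatorname{tr}\Sigma$ and variance at most $2(\operatorname{tr}\Sigma)^2\sum u_\ell^4$. Since $\sum u_\ell^4\to0$ in probability, Lemma 1 follows. ∎

We record a consequence of Assumption A. Put $\kappa_j=\ln_+(\lambda_j/\nu)$ and $h=\frac12\sum_j\min(1,\kappa_j)$. We have $\kappa_1\le\ln(\lambda_1/\lambda_d)+2R/d=o(m/\ln m)$ and $h\ge R/\max(1,\kappa_1)$. Hence
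$$h/\ln m\to\infty,\qquad D/\nu\ge2h\to\infty.\tag{4}$$

### C. The lower bounds

Given $u$, the vector $(\langle g_j,u^{(i)}\rangle)_i$ has covariance $\operatorname{diag}(a)-aa^\top$. This matrix has rank $n-1$, and each principal minor of that order equals $\prod_ia_i$. Its nonzero eigenvalues therefore have geometric mean $b_\pi/n$, where $b_\pi=(\prod_ina_i)^{1/(n-1)}$. Superadditivity of the geometric mean gives, for $\theta>0$,
$$\mathbb E\big[e^{-\theta Q(\pi)/2}\mid u\big]\le\prod_j(1+\theta\lambda_jb_\pi/n)^{-(n-1)/2}.\tag{5}$$
By the AM–GM inequality, $\prod_ina_i\ge\prod_\ell\omega_\ell^{1/s}$. Since $\mathbb E\ln\chi_1^2>-1.3$, whp all placements satisfy $b_\pi\ge b:=e^{-2.6}$.

*Theorem 1.* Take $\theta=3n/(b\nu)$ and use $1+3x\ge\max(1,x)e^{\min(1,x)}$. Since $e^{(n-1)R}=n^m$, the right side of (5) is at most $n^{-m}e^{-(n-1)D/(2\nu)}$. Markov's inequality and a union bound give
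$$\Pr\big(\min_\pi Q(\pi)\le bD/12\ \big|\ u\big)\le e^{-(n-1)D/(4\nu)}\to0 .$$
As $b/12>1/170$, Lemma 1 yields the lower bound.

*Theorem 2.* Here $\ln(\lambda_d/\nu)\ge2R/d-\ln(\lambda_1/\lambda_d)\to\infty$, so
$$D=d\nu=d(\det\Sigma)^{1/d}e^{-2R/d}.$$
It therefore suffices to show that $\min Q=(1+o(1))\frac{n-1}{en}D$. Fix $\varepsilon\in(0,1/2)$. Taking $\theta=en/\nu$ in (5) and dropping the term $1$ gives
$$\Pr\Big(Q(\pi)\le(1-2\varepsilon)\tfrac{n-1}{en}D\ \Big|\ u\Big)\le n^{-m}(e^{2\varepsilon}b_\pi)^{-d(n-1)/2}.$$
In the union bound, placements with $b_\pi\ge e^{-\varepsilon}$ contribute at most $e^{-\varepsilon d/2}$. By chi-square tail bounds and Markov's inequality, whp the remaining placements form a fraction $e^{-\Omega(m)}$ of all placements. They have $b_\pi\ge b$, so they contribute $e^{-\Omega(m)+O(d)}\to0$. ∎

### D. An entropy inequality

Let $H$ denote entropy and $\mathsf u$ the uniform distribution on $[n]$. Put $\phi(z)=z\ln z-z+1$. The ratio
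$$\frac{\phi(z)}{(z-1)^2}=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$$
decreases in $z$. So a distribution $p$ on $[n]$ with $n\max p\le z$ satisfies
$$\ln n-H(p)=\frac1n\sum_k\phi(np_k)\ge\frac{n\phi(z)}{(z-1)^2}\|p-\mathsf u\|^2.\tag{6}$$
Taking $z=n$ and using $\ln n\ge2(n-1)/(n+1)$ gives, for all $p$,
$$\ln n-H(p)\ge\tfrac12\ln n\,\|p-\mathsf u\|^2.\tag{7}$$

For a doubly stochastic matrix $M$ with rows $M_a$, define $\mathcal I(M)=\ln n-\frac1n\sum_aH(M_a)$. Let $0=\xi_0\le\dots\le\xi_{n-1}\le1$ be the eigenvalues of $I-MM^\top$.

**Lemma 2.** *For $1\le i<n$,*
$$\mathcal I(M)\ge\frac{i\ln n}{n-1}+\beta_{n,i}-C_n\sqrt{\xi_i},\tag{8}$$
*where $\beta_{n,n-1}=0$ and $\beta_{n,i}>0$ for $i\le n-2$. Moreover, for an absolute constant $C_0\ge2$,*
$$\mathcal I(M)\ge\frac{\ln n}{n-1}\sum_{i=1}^{n-1}\big(1-C_0\sqrt{\xi_i}\big)_+.\tag{9}$$

*Proof.* Put $B=MM^\top$, and join $a\ne a'$ when $B_{aa'}>n^2\xi_i$. We claim that this graph has at least $i+1$ components.

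Otherwise, the span of the eigenvectors for $\xi_0,\dots,\xi_i$ contains a unit vector $f$ that sums to zero on every component. Some $|f_a|$ is at least $n^{-1/2}$, and a path of fewer than $n$ edges joins $a$ to a vertex where $f$ has the opposite sign. The squared increments of $f$ along this path sum to at least $n^{-2}$. Then
$$f^\top(I-B)f=\sum_{a<a'}B_{aa'}(f_a-f_{a'})^2>\xi_i,$$
a contradiction.

Let $n_a$ be the size of the component of $a$. Row $B_a$ has mass at most $n^3\xi_i$ outside this component. Doubly stochastic maps do not decrease entropy, so
$$H(M_a)\le H(B_a)\le\ln n_a+C_n\sqrt{\xi_i}.$$
By convexity of $x\ln x$, we have $\sum_a\ln n_a\le(n-i)\ln(n-i)$. This proves (8) with
$$\beta_{n,i}=\frac{(n-i-1)\ln n}{n-1}-\frac{(n-i)\ln(n-i)}n .$$
This number is positive for $i\le n-2$, because $x\ln x/(x-1)$ is strictly increasing.

For $n$ below any fixed bound, (9) follows from (8). Take $C_0\ge C_n(n-1)/\ln n$ and use the largest $i\ge1$ with $C_0\sqrt{\xi_i}<1$. If there is no such $i$, (9) is trivial.

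It remains to prove (9) with $C_0=2$ for large $n$. Put $A=n\ln n/(n-1)$, $y_a=1-\|M_a\|^2=1-B_{aa}$ and $\epsilon_a=1-\max_kM_{ak}$. There are two kinds of rows.

* If $\epsilon_a\ge1/16$, apply (6) with $z=15n/16$. Its coefficient is at least $\frac{16}{15}(\ln z-1)$, which exceeds $A$ for large $n$. Hence $H(M_a)\le Ay_a$.
* If $\epsilon_a<1/16$, then $\frac{15}8\epsilon_a\le y_a\le\frac18$. Using $v\ln(e/v)\le2\sqrt v$,
$$H(M_a)\le\epsilon_a\ln\frac{en}{\epsilon_a}=2\epsilon_a\ln n+\epsilon_a\ln\frac e{n\epsilon_a}\le\frac{16}{15}Ay_a+2\sqrt{y_a/n}.$$

Let $Y$ be the sum of $y_a$ over rows of the second kind. Since $\sum_ay_a=\sum_i\xi_i$,
$$\sum_aH(M_a)\le A\sum_i\xi_i+\frac{AY}{15}+2\sqrt Y .$$

To bound $Y$, put $N=I-B$. The matrix $N(I-N)^2$ is positive semidefinite and dominates $N-2N^2$. Also $(N^2)_{aa}\le2y_a^2$. For a row of the second kind, the diagonal entry of $N(I-N)^2$ is therefore at least $y_a-4y_a^2\ge y_a/2$. Taking the trace gives $Y\le2\sum_i\xi_i(1-\xi_i)^2$.

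With $S=\sum_i(1-\xi_i)\sqrt{\xi_i}$, it follows that $Y\le2S$ and $\sqrt Y\le\sqrt2\,S$. For large $n$ we get $\sum_aH(M_a)\le A(\sum_i\xi_i+S)$. Hence
$$n\,\mathcal I(M)\ge A\sum_{i\ge1}(1-\xi_i)(1-\sqrt{\xi_i})\ge A\sum_{i\ge1}(1-2\sqrt{\xi_i})_+ .\qquad∎$$

### E. Pairs of placements

Fix $\varepsilon\in(0,1/2]$. Call $\pi$ *regular* if, on each $S_i$,

* the average of $\omega$ lies in $[1-\varepsilon,1+\varepsilon]$,
* the average of $\omega^2$ is at most $4$, and
* the average of $\omega^{-1/3}$ is at most $3$.

The corresponding moments of $\chi_1^2$ are $1$, $3$ and $2^{-1/3}\Gamma(1/6)/\Gamma(1/2)<2.5$. So any fixed placement is regular whp. By Markov's inequality, whp at least half of all placements are regular. Fix such a $u$. All estimates below are uniform in this choice.

Let $\Pi_\pi$ be the projection onto the $(n-1)$-dimensional space $\operatorname{span}\{u^{(i)}\}\cap u^\perp$. For regular $\pi$,
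$$Q(\pi)\le\frac{1+\varepsilon}nU_\pi,\qquad U_\pi=\sum_j\lambda_j\|\Pi_\pi g_j\|^2.\tag{10}$$

For regular $\pi,\pi'$, let $\rho_1\ge\dots\ge\rho_{n-1}$ be the cosines of the principal angles between their two spaces. Let $M_{ik}=|S_i\cap S'_k|/s$, which is doubly stochastic. Define
$$\psi(\rho)=\big(1-5C_0(1-\rho)^{1/8}\big)_+,\qquad\Psi=\sum_i\psi(\rho_i),\qquad\Phi=\sum_i\rho_i^2 .$$
Note that $\Psi>0$ implies $\Phi\ge1/4$.

**Lemma 3.** *Let $\pi$ be regular, and let $\pi'$ be uniform among regular placements. Then*

1. *$\xi_i\le25(1-\rho_i)^{1/4}$ for every $i\ge1$, and hence $R\Psi\le m\mathcal I(M)$;*
2. *$\mathbb E\,e^{m\mathcal I(M)}\le2(m+1)^{n^2+n}$;*
3. *$\mathbb E\,e^{R\Phi/512}\le C_n$.*

*Proof.* 1) Take a linear combination $v$ of $u$ and the first $i$ principal vectors for $\pi$. Let $v'$ be the same combination for $\pi'$. Then $\|v\|=\|v'\|$ and $\|v-v'\|^2\le2(1-\rho_i)\|v\|^2$.

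Write $v_\ell=u_\ell f(\pi(\ell))$ and $v'_\ell=u_\ell f'(\pi'(\ell))$. The function $f$ ranges over an $(i+1)$-dimensional space. Normalize it so that $\frac1n\sum f^2=1$. Regularity gives $\|v\|^2\le2$ and $\frac1n\sum f'^2\le4$.

Put $\zeta_\ell=(f(\pi(\ell))-f'(\pi'(\ell)))^2$, and let a bar denote the average over $\ell$. Then $\overline{\omega\zeta}\le4(1-\rho_i)$ and $\overline{\omega^{-1/3}\zeta}\le30$. By Hölder's inequality,
$$\bar\zeta\le\big(\overline{\omega\zeta}\big)^{1/4}\big(\overline{\omega^{-1/3}\zeta}\big)^{3/4}\le25(1-\rho_i)^{1/4}.$$
For given $f$, the minimum of $\bar\zeta$ over all functions $f'$ is $\frac1nf^\top(I-MM^\top)f$. The Courant–Fischer theorem gives the bound on $\xi_i$. Then (9) gives the bound on $\Psi$.

2) If the values $\pi'(\ell)$ are iid uniform, a given matrix $M$ occurs with probability at most $e^{-m\mathcal I(M)}$, by the method of types. There are at most $(m+1)^{n^2}$ such matrices. An iid assignment is a regular placement with probability at least $\frac12(m+1)^{-n}$.

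3) Let $q_{ik}=\langle u^{(i)},u'^{(k)}\rangle$ and $G_{ik}=q_{ik}-a_i/n$. Since $a'_k$ is the $a$-weighted mean of $q_{ik}/a_i$,
$$\Phi=\sum_{i,k}\frac{(q_{ik}-a_ia_k')^2}{a_ia_k'}\le\sum_{i,k}\frac{G_{ik}^2}{a_ia_k'}\le4n^2\|G\|_F^2 .$$
Split the data rows into two halves, and write $G=G^1+G^2$ for their contributions to $G_{ik}=\sum_{\ell\in S_i}u_\ell^2(\mathbf 1\{\pi'(\ell)=k\}-1/n)$.

First let the $\pi'(\ell)$ be iid uniform. By (7) and the Gibbs variational formula, the centered indicator vector of $\pi'(\ell)$ is sub-Gaussian with variance proxy $1/\ln n$. Regularity of $\pi$ gives $\sum_{\ell\in S_i}u_\ell^4\le4/(nm)$. So each $G^r$ is sub-Gaussian with proxy $\varsigma=4/(nm\ln n)$. Integrating its moment generating function against a Gaussian yields
$$\mathbb E\exp\big(\|G^r\|_F^2/(4\varsigma)\big)\le2^{n^2/2}.$$

Under a uniform placement, the assignment of either half has density at most $C_n$ relative to the iid law. Indeed, by Stirling's formula, the other half has any prescribed counts with probability $O(m^{-(n-1)/2})$, while the whole is balanced with probability $\Theta(m^{-(n-1)/2})$. Cauchy–Schwarz now gives $\mathbb E\exp(\|G\|_F^2/(16\varsigma))\le C_n$.

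Conditioning on regularity costs a factor of at most $2$. Finally, $\|G\|_F^2/(16\varsigma)\ge\Phi m\ln n/(256n)\ge R\Phi/512$. ∎

Given numbers $\delta_j\in(0,1]$ and a set $J\subseteq[d]$, define
$$\Lambda_\pi^J=\prod_{j\in J}\delta_j^{-(n-1)/2}\exp\Big(-\tfrac12(\delta_j^{-1}-1)\|\Pi_\pi g_j\|^2\Big),\qquad R_J=\frac12\sum_{j\in J}\ln\frac1{\delta_j}.$$
This is the likelihood ratio of the *tilted law*, under which $\Pi_\pi g_j$ has variance $\delta_j$ per coordinate for $j\in J$. Gaussian integration in the principal bases gives
$$\mathbb E[\Lambda_\pi^J\Lambda_{\pi'}^J]=\prod_{j\in J}\prod_i\big(1-(1-\delta_j)^2\rho_i^2\big)^{-1/2}\le\prod_{j\in J}\prod_i\max(\delta_j,1-\rho_i^2)^{-1/2}.\tag{11}$$
The maximum is at least $\delta_j^{\psi(\rho_i)}(1-\rho_i^2)^{1-\psi(\rho_i)}$. Since $1-\psi(\rho)\le5C_0(1-\rho)^{1/8}$, there is an absolute constant $C_1$ with $-(1-\psi(\rho))\ln(1-\rho^2)\le C_1\rho^2$. Therefore
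$$\mathbb E[\Lambda_\pi^J\Lambda_{\pi'}^J]\le\exp\big(R_J\Psi+\tfrac12C_1|J|\Phi\big).\tag{12}$$

### F. The upper bound in Theorem 1

Take $\varepsilon=1/2$, $K=\exp(1+512C_1)$ and $\delta_j=\min(1,K\nu/\lambda_j)$. Let $J_0=\{j:\delta_j<1\}$. For $j\in J_0$ we have $\kappa_j=\ln(1/\delta_j)+512C_1+1$. So every $J\subseteq J_0$ satisfies
$$R_J+256C_1|J|+h\le R .$$
Hölder's inequality and Lemma 3 then give
$$\mathbb E_{\pi'}\exp\big(R_J\Psi+\tfrac12C_1|J|\Phi+h\Phi/512\big)\le m^{C_n}.$$

Let $Z_J$ be the average of $\Lambda_\pi^J$ over regular $\pi$, so that $\mathbb EZ_J=1$. Average (12) over pairs. On $\{\Psi=0\}$ use Jensen's inequality and Lemma 3(3). On $\{\Psi>0\}$ use $\Phi\ge1/4$ and the last display. This gives
$$\mathbb EZ_J^2\le C_n^{\,256C_1|J|/R}+m^{C_n}e^{-h/2048}.$$
By (4), the last term tends to zero. Thus $\mathbb EZ_{J_0}^2=O(1)$, and $Z_J\to1$ in $L^2$ whenever $|J|=o(m)$.

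Put $T=D/\nu$, which tends to infinity. Under the tilted law for $J_0$, the variable $U_\pi$ has mean at most $(n-1)KD$ and variance at most $2(n-1)K^2\nu D$. Hence the event
$$\mathcal G_\pi=\{U_\pi\le2(n-1)KD\}$$
has tilted probability at least $1-2/T$. Let $Z$ be the average of $\Lambda_\pi^{J_0}\mathbf 1_{\mathcal G_\pi}$ over regular $\pi$. Then $0\le Z\le Z_{J_0}$ and $\mathbb EZ\to1$.

This shows that a good placement exists with probability bounded away from zero. To raise the probability to $1-o(1)$, we condition on the columns of largest variance and apply concentration to the others. Take
$$J=\{j:\lambda_j>K\nu\sqrt T\}\subseteq J_0 .$$
Then $|J|\le4R/\ln T=o(m)$. The difference $Z_J-\mathbb E[Z\mid g_J]$ is nonnegative and has mean $o(1)$. So whp $\mathbb E[Z\mid g_J]\ge1/2$. By Markov's inequality, whp $\mathbb E[Z^2\mid g_J]\le T$. On these two events, Cauchy–Schwarz gives
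$$\Pr(Z>0\mid g_J)\ge\frac1{4T}.$$

Let $f$ be the minimum of $\sqrt{U_\pi}$ over regular $\pi$. As a function of the columns outside $J$, it is Lipschitz with constant $\sqrt{KD}\,T^{-1/4}$. Conditionally on $g_J$, it is at most $\sqrt{2(n-1)KD}$ with probability at least $1/(4T)$. Apply Gaussian concentration first to the lower tail of $f$ and then to its upper tail. With conditional probability at least $1-1/(4T)$,
$$f\le\sqrt{2(n-1)KD}+2\sqrt{KD}\,T^{-1/4}\sqrt{2\ln4T}.$$
The last term is $o(\sqrt D)$. By (10) and Lemma 1, Theorem 1 holds with $C=4K$. ∎

### G. The upper bound in Theorem 2

Fix $\varepsilon\in(0,1/2)$. Take $J=[d]$ and $\delta_j=e^{\varepsilon-1}\nu/\lambda_j$. Then $\max_j\delta_j\to0$ and $R_J=R+(1-\varepsilon)d/2$. Now let
$$\mathcal G_\pi=\Big\{\Big|\sum_j\|\Pi_\pi g_j\|^2/\delta_j-d(n-1)\Big|\le\tfrac\varepsilon4d(n-1)\Big\}.$$
Under the tilted law the sum is $\chi^2_{d(n-1)}$, so $\mathcal G_\pi$ has tilted probability $1-o(1)$. On $\mathcal G_\pi$, for regular $\pi$ and large $m$,
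$$Q(\pi)\le(1+\varepsilon)^2e^{\varepsilon}\,\frac{n-1}{en}D,\qquad\Lambda_\pi^J\le e^{(n-1)R-\varepsilon d/4}.\tag{13}$$
Let $Z$ be the average of $\Lambda_\pi^J\mathbf 1_{\mathcal G_\pi}$ over regular $\pi$. Then $\mathbb EZ\to1$, and it suffices to show that $\mathbb EZ^2\le1+o(1)$.

Pairs with $\Psi=0$ contribute at most $1+o(1)$, by (12), Lemma 3(3) and $d=o(m)$. Classify the other pairs by the number $i$ of cosines that are at least $1-(d/m)^9$. By (11), such a pair satisfies
$$\mathbb E[\Lambda_\pi^J\Lambda_{\pi'}^J]\le\exp\big(iR_J+O(d\ln(m/d))\big)=e^{iR+o(m)} .$$

* If $i=0$, we still have $\Phi\ge1/4$. By Lemma 3(3), these pairs form a fraction $e^{-\Omega(m)}$. They contribute $o(1)$.
* If $1\le i\le n-2$, then Lemma 3(1) and (8) give $m\mathcal I(M)\ge iR+\Omega(m)$. By Lemma 3(2), these pairs form a fraction $e^{-iR-\Omega(m)}$. They contribute $o(1)$.
* If $i=n-1$, then $m\mathcal I(M)\ge R\Psi\ge(n-1)R-O(m(d/m)^{9/8})=(n-1)R-o(d)$. By Lemma 3(2) and the second bound in (13), these pairs contribute at most $m^{C_n}e^{-\varepsilon d/4+o(d)}=o(1)$.

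Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$, and whp some placement satisfies (13). Since $\varepsilon$ is arbitrary, Section V-C and Lemma 1 complete the proof. ∎
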